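# Can Shallow Causal Transformers with Sparse Attention Pass Messages? One Bellman–Ford Step Costs $n^{2-o(1)}$ Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

A language agent typically reads a task graph first and a request afterwards. Wu et al. showed that an unmasked Transformer can simulate dynamic programming on such input, and argued that sparse attention obstructs this. We determine the cost of the obstruction for causal models.

Consider causal Transformers with $L$ layers, top-$k$ attention, and unlimited width and precision. Let $\kappa$ bound the depth, the number of tokens a position retrieves per layer, and the logarithms of the vocabulary size and context length. If $L\log\kappa=o(\log n)$, then one Bellman–Ford step on $n$ nodes, with the initial states given after the edges, requires $n^{2-o(1)}$ generated tokens in the worst case. The exponent is optimal, and no intermediate tokens are needed if either the mask or the sparsity is removed.

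The proof shows that, on a random induced subgraph of a locally sparse graph, attending to the cache is little better than reading individual edges. It also gives an $n^{2-o(1)}$ cell-probe lower bound for Boolean matrix–vector queries when preprocessing is done by constant-depth circuits of size $2^{n^{o(1)}}$. By a second argument, finding a two-edge path whose endpoints follow a list of $m$ edges requires $m/\kappa^{O(L)}$ tokens. Both token bounds extend to constant-depth dense softmax models with subpolynomial head counts, value norms and Lipschitz constants, provided decoding tolerates small logit errors.

## 1 Introduction

Wu et al. [1] formulate the planning done by language agents as decision-making on a task graph. They find that a small graph neural network (GNN) improves the plans of a large language model (LLM), and that it uses far fewer tokens than LLM-driven search. The question behind their analysis is whether this advantage is inherent. Is there a basic graph computation that a GNN performs at once, and that an LLM cannot perform cheaply however it is trained?

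Their theory leaves this open. Their Theorem 1 simulates a step of dynamic programming (DP) in constant depth. However, the construction sends the initial states to edge tokens that appear earlier in the prompt, which a causal mask forbids. Their Proposition 1 says that some DP update is out of reach of sparse attention. It does not cover generated reasoning tokens, and its conclusion fails for unmasked models on the min and max updates used in path planning (Proposition 1 below).

Later results do not settle the question either. The bounds of [3, 4] for hard and sparse attention rest on parity-like functions and hold without the mask. They therefore say nothing about a problem that an unmasked sparse model solves. The lower bound of [5] does use the mask, but its task depends on the depth $L$ and is solved with $L$ reasoning tokens.

We show that for shallow models the two restrictions together are about as costly as possible. Once the request arrives, the model must spend nearly as many tokens as it would take to write out the edge list again. Our contributions are as follows, with $L$ and $\kappa$ as in the abstract.

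1. **A limit on the cache.** On a random induced subgraph of a locally sparse graph, every attention query to the cache can be answered by reading $\kappa^{O(L)}$ edges (Theorem 1). Padding or repeating the edge list before the request does not change this.

2. **The cost of one DP step.** If $L\log\kappa=o(\log n)$, one Bellman–Ford step in the input format of [1] needs $n^{2-o(1)}$ tokens (Theorem 2). The proof also gives a nearly quadratic bound for Boolean matrix–vector data structures with shallow preprocessing (Corollary 1).

3. **The cost of joining two edges.** When the endpoints follow a list of $m$ edges, finding a two-edge path needs $m/\kappa^{O(L)}$ tokens (Theorem 3).

4. **Dense attention.** Both token bounds extend, with a worse dependence on depth, to Lipschitz softmax models with robust decoding (Theorem 4).

No complexity conjecture is assumed. Appendix A discusses earlier work, and Appendix B contains all proofs.

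## 2 Preliminaries

In this section we define the two problems and the model. Logarithms are to base 2, and all implied constants are absolute.

### 2.1 Planning Problems on Edge Lists

**One DP step.** On a directed graph with $n$ nodes, edge set $E$ and costs $c_{ij}$, a DP step computes
$$\mathrm{Answer}[1][j]=f\Big(\square_{(i,j)\in E}\ g(\mathrm{Answer}[0][i],c_{ij})\Big).\tag{1}$$
This is one round of message passing. The *Bellman–Ford step* takes $\square=\min$, $g(x,c)=x+c$ and $f(x)=x$. Following [1], the prompt is
$$\underbrace{\cdots\ i\ j\ c_{ij}\ \cdots}_{\text{edges}}\quad\underbrace{\cdots\ i\ \mathrm{Answer}[0][i]\ \cdots}_{\text{initial states}},\tag{2}$$
and the answer lists the $n$ new values, with at least one token for each.

**Two-edge planning.** The prompt is a lexicographically sorted list of at most $m$ directed edges, followed by two request tokens $s,t$. Exactly one node $v$ is promised to satisfy $s\to v\to t$, and the answer is $v$. A GNN identifies $v$ with one round of messages from $s$ and $t$.

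### 2.2 Sparse Causal Transformers

We use essentially the model of Ding [4], with generation added and no limit on the size of a state.

A *sparse causal Transformer* has $L$ layers with $H$ heads each. The initial state of a position is any function of the position and its token. At position $p$, each head scores every position $p'\le p$ by any function of the two positions and their current states. It retrieves the $k$ best, breaking ties by position. The new state is any function of the old state and the retrieved positions and states. The next token is drawn from any distribution determined by the last state.

The model has *budget* $\kappa$, an integer at least 2, if
$$L\le\kappa,\qquad Hk\le\kappa,\qquad \text{vocabulary size}\le2^\kappa,\qquad \text{context length}\le 2^\kappa .$$
Its weights may depend on the input size and may be random. It *solves a problem with $T$ tokens* if on every input it generates at most $T$ tokens, including the answer, and is correct with probability at least $3/5$.

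The *prefix* is the part of the prompt that describes the edges, and its states form the *cache*. All our lower bounds allow bidirectional attention inside the prefix. They require only that the prefix cannot attend to what follows it.

## 3 The Token Cost of Planning

### 3.1 Each Restriction Alone

**Is sparsity or causality an obstacle by itself?** With unlimited width, neither is.

**Proposition 1.** (Upper bounds) *Consider (1) with $\square\in\{\min,\max\}$, or two-edge planning, on a graph with $m$ edges. Constantly many layers and top-1 heads suffice in each of the following cases.*

*(a) The mask is removed on the prompt, and only the answer is generated.*

*(b) The mask is kept, one head may average over all its highest-scoring positions, and only the answer is generated.*

*(c) The mask is kept, and $m$ filler tokens are generated before the answer.*

### 3.2 Both Restrictions Together

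**What can the cache provide once the request is known?** A single head searches the whole cache, and the cache may hold useful precomputed facts. Counting retrieved tokens therefore proves nothing. The next theorem shows that both advantages disappear on a random induced subgraph.

Call a graph *$(d,\tau)$-sparse* if every set $S$ of at most $\tau$ edges touches at least $|S|/d$ nodes. Such graphs can still have nearly $n^2$ edges.

**Theorem 1.** (The cache is little better than the edge list) *There are $\tau=\kappa^{O(L)}$ and $\rho=\kappa^{-O(1)}$, depending only on $\kappa$ and $L$, with the following property.*

*Fix a sparse causal Transformer of depth $L$ and budget $\kappa$, and a $(d,\tau)$-sparse graph with one bit on each edge. Let each prefix token be a fixed function of at most $\kappa$ of the bits. Put each node in a set $A$ independently with probability $\theta=\rho^{d(L+1)}$, and fix the bits of all edges not inside $A$ uniformly at random.*

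*With probability at least $1-2^{-14\kappa}$, the following holds for every rule that appends $T$ tokens, choosing each from the states at the positions appended so far. All states at the appended positions are computed by a decision tree that reads at most $\kappa^2\tau T$ of the bits inside $A$. The rule may depend on $A$ and on the fixed bits.*

One can think of $A$ as the set of tools that a request makes available. Any question about the dependencies among these tools then costs as many tokens as it costs edge queries, up to a factor $\kappa^{O(L)}$. The appended tokens may be the request, further instructions, or a chain of thought.

**How many tokens does one DP step need?** Our main result follows.

**Theorem 2.** (One Bellman–Ford step) *Suppose a sparse causal Transformer of depth $L$ and budget $\kappa$ solves the Bellman–Ford step in format (2) with $T$ tokens, on $n$-node graphs with costs and initial states in $\{0,1\}$. Then for every integer $d\ge1$,*
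$$T\ \ge\ \frac{n^{2-1/d}}{\kappa^{O(dL)}} .$$
*If $L\log\kappa\le\log n$, this gives $T\ge n^2\,2^{-O(\sqrt{L\log\kappa\,\log n})}$. In particular, $T\ge n^{2-o(1)}$ when $L\log\kappa=o(\log n)$.*

*The same holds if the edge list is replaced by any prefix in which, once $E$ is fixed, each token is a fixed function of at most $\kappa$ costs.*

Proposition 1(c) shows that the exponent 2 is optimal. At constant depth, the theorem allows $n^{o(1)}$ retrieved tokens per layer and a prefix of length $2^{n^{o(1)}}$. Moving the initial states to the front only postpones the problem: the bound then holds for two steps, with the edges suitably ordered (Appendix B.4).

The proof also applies to data structures. With unrestricted preprocessing, Boolean matrix–vector products can be computed with $\tilde O(n^{3/2})$ cell probes [8, 9]. Shallow preprocessing cannot achieve any polynomial saving over $n^2$.

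**Corollary 1.** (Matrix–vector queries after shallow preprocessing) *Let an $n\times n$ Boolean matrix $M$ be preprocessed into cells of at most $\kappa$ bits by an unbounded fan-in AND/OR/NOT circuit of depth $L\le\kappa$ and size at most $2^\kappa$, counting inputs. Suppose an algorithm, given any $u,v\in\{0,1\}^n$, computes $\bigvee_{i,j}u_iM_{ij}v_j$ with probability at least $3/5$. Then for every integer $d\ge1$ it makes at least $n^{2-1/d}/\kappa^{O(dL)}$ probes in the worst case, even with unlimited computation.*

### 3.3 Short Requests

**Does a two-token request avoid the problem?** Theorem 1 exploits the exponential number of possible sets $A$. If a request is only a pair of nodes, a long enough prefix can tabulate every answer. For prefixes of ordinary length, however, the cost remains.

**Theorem 3.** (Joining two edges) *Let each edge be written with a fixed number of tokens, at most $\kappa$. If a sparse causal Transformer of depth $L$ and budget $\kappa$ solves two-edge planning with $T$ tokens on graphs with at most $m$ edges, then*
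$$T\ \ge\ m/\kappa^{O(L)} .$$

For constant $L$ and $\kappa=\operatorname{polylog} m$, this matches Proposition 1(c) up to polylogarithmic factors.

An unrestricted data structure of linear size needs only $O(\sqrt m)$ probes. It stores the answers for pairs of nodes of degree above $\sqrt m$, and otherwise scans the smaller neighbourhood. Theorem 3 thus reflects what the prefix can compute, and cannot follow from the size of the cache alone.

### 3.4 Dense Attention

**Is exact sparsity needed?** Consider a causal Transformer whose heads return softmax-weighted averages of value vectors, with states and values in Euclidean spaces of any dimension. For $\Lambda\ge2$, call it *$\Lambda$-regular* if:

- $L$, $H$, and the logarithms of the vocabulary size and context length are at most $\Lambda$;
- all value vectors have norm at most $\Lambda$;
- the scores, value maps, state updates and individual output logits are $\Lambda$-Lipschitz in each vector argument.

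The model *robustly solves* a problem with $T$ tokens if it does so with success probability $2/3$ even when every output logit is shifted by up to $1/\Lambda$, as an arbitrary function of the context. Correct greedy decoding with logit gaps above $2/\Lambda$ is an example.

**Theorem 4.** (Regular softmax attention) *Let a $\Lambda$-regular model have depth $L$. If it robustly solves the problem of Theorem 2, then $T\ge n^{2-1/d}/\Lambda^{O(dL^2)}$ for every integer $d\ge1$. If it robustly solves two-edge planning, with a fixed number of at most $\Lambda$ tokens per edge, then $T\ge m/\Lambda^{O(L^2)}$.*

For constant depth and subpolynomial $\Lambda$, these bounds are $n^{2-o(1)}$ and $m^{1-o(1)}$. The construction in Proposition 1(b) escapes them because it reads signals of size $1/n$ from an average.

## 4 Conclusions

One round of message passing can replace $n^{2-o(1)}$ tokens generated by a shallow causal model with sparse attention. The bound holds for all weights, so fine-tuning cannot remove it. This gives an unconditional worst-case reason to hand graph computations to a GNN, as proposed in [1].

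**Limitations.** The results are asymptotic and concern constructed graphs. The sparse bounds become trivial when $\kappa^L$ is a sufficiently large power of the input size. For dense attention we assume regularity and robust decoding, and we prove nothing about narrow softmax models with unrestricted weights. Unrestricted reasoning or preprocessing before the request arrives is also outside the model.

## A Related Works and Discussions

### A.1 Lower Bounds for Transformers

Hahn [2] introduced restriction arguments for hard attention. Amiri et al. [3] extended them to linear chain-of-thought bounds for constantly many layers and heads. Their reachability bound encodes parity in long paths. Ding [4] proved a top-$k$ switching lemma and average-case lower bounds for a single forward pass. These bounds also hold for unmasked models, which solve our two problems in constant depth.

Chen, Peng and Wu [5] separate encoders of depth $O(\log L)$ from decoders of depth $L$. They need neither sparsity nor regularity, but they do bound the width and precision, so the models are incomparable. Tomlinson et al. [6] obtain linear token bounds in a constant-bandwidth abstraction whose attention reads raw tokens. In our model, attention reads a cache computed by many layers.

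### A.2 Matrix–Vector Data Structures

The online matrix–vector conjecture [7] concerns the total time for $n$ successive queries. Corollary 1 concerns one worst-case query to a static structure with restricted preprocessing, so it does not prove that conjecture. Some restriction is necessary for a nearly quadratic probe bound [8, 9]. For the related multiphase problem with unrestricted preprocessing, Ko [10] proves a bound of order $(\log n/\log\log n)^2$.

### A.3 Sources of the Techniques

Lemma 2 is a version of Håstad's switching lemma [11], proved by Razborov's encoding [12]. It combines Ding's first-$k$ extension [4] with the observation, used by Kelley [13] and Lyu [14], that the free variables need not be chosen independently.

Restrictions that leave an induced subgraph free go back to Beame [15]. Rossman [16] and Chen and Flum [17] prove related results for planted cliques. For circuits of polynomial size, a bound like Corollary 1 may well follow from Beame's lemma. We use a locally sparse host graph so that the restriction rate stays inverse polynomial in the tree depth. This permits a union bound over every possible attention query.

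The planting and sensitivity counts for Theorem 3 are in the spirit of [16]. The contrast between pairs and triples in attention was raised in [18]. Gumbel sampling is used to approximate attention in [19].

## B Supplementary Materials for Theoretical Results

### B.1 Proof of Proposition 1

One layer of positional heads collects each edge record and each state record at its last token.

(a) For the DP step, each edge retrieves the state of its tail and computes $g$. The output position for node $j$ retrieves the edge into $j$ with the best message and applies $f$. For two-edge planning, each edge retrieves the request. Each edge $(v,t)$ then searches for $(s,v)$, and the last position retrieves the edge whose search succeeded.

(b) Let $\mathbf e_i$ be the $i$-th basis vector of $\mathbb R^n$. Averaging $\mathrm{Answer}[0][i]\,\mathbf e_i$ over the state records gives each output position all the initial states. It can then score the edges into $j$ by their messages. For two-edge planning, averaging $\mathbf e_v$ over the edges $(s,v)$ reveals the out-neighbours of $s$. A top-1 head then finds an edge from one of them to $t$.

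(c) The $e$-th filler token retrieves the $e$-th edge and plays its role in (a). ∎

### B.2 Views, Splicing and Switching

Fix the weights, and let the prefix have length $N$. The layer-0 *view* of a position consists of the position and its token. Its layer-$l$ view consists of its layer-$(l-1)$ view and the $H$ lists of views that its heads retrieve. States are functions of views, and a view determines all earlier views of the same position. Extend the scores arbitrarily to views that never occur.

If $V_l$ counts the possible layer-$l$ views, then $V_0\le2^{2\kappa}$ and $V_l+1\le(V_{l-1}+1)^{\kappa+1}$. A *query* $\sigma$ consists of a layer $l$, a head, and a possible layer-$(l-1)$ view of a position after the prefix. There are at most $2^{4\kappa(\kappa+1)^L}$ queries. Let $\mathrm{Ans}_\sigma$ be the list of the $k$ best prefix views for $\sigma$.

The best $k$ positions overall are among the best $k$ prefix positions and the positions after the prefix. Hence:

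> **(Q)** Each position after the prefix accesses the prefix only through the answers to at most $LH\le\kappa^2$ queries.

Given several assignments of views to positions, a *splice* is an assignment that agrees at each position with at least one of them.

**Lemma 1.** *If a head with a fixed querying view retrieves the same list under several assignments, it retrieves that list under every splice of them.*

*Proof.* The retrieved positions carry the same views in all the assignments, and hence in the splice. Every other position carries a view from one of the assignments, and that view ranks below all the retrieved ones. ∎

A *$(\rho,\tau)$-bounded restriction* chooses a random set $R$ of variables such that $\Pr[S\subseteq R]\le\rho^{|S|}$ whenever $|S|\le\tau$. It leaves $R$ free and fixes the other variables by independent uniform bits.

**Lemma 2.** *Take an ordered list of terms, each a conjunction of literals on at most $w$ distinct variables. Let $F$ return the first $k$ satisfied terms, or all of them if there are fewer. Suppose $\rho\le1/(32w)$ and $t+w\le\tau$. After a $(\rho,\tau)$-bounded restriction, $F$ has a decision tree of depth less than $t$, except with probability $2^{k+1-t}$.*

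*Proof.* Let there be $n_0$ variables. Realize the restriction by drawing $z\in\{0,1\}^{n_0}$ uniformly and independently of $R$, and fixing the variables outside $R$ according to $z$.

The canonical tree scans the list and skips each term that is already falsified. It *visits* every other term by querying all of its unassigned variables, of which there may be none. It stops when $k$ visited terms have turned out to be satisfied, or when the list ends.

Suppose some path makes at least $t$ queries. Follow it to the end of the term containing the $t$-th query. Let $C_1,\dots,C_b$ be the visited terms and $S_1,\dots,S_b$ the disjoint sets queried in them. Put $S=\bigcup_iS_i\subseteq R$ and $u=|S|$, so $t\le u<t+w$. A visited term with $S_i=\emptyset$ is satisfied, so $b<u+k$.

Obtain $z^*$ from $z$ by setting each $S_i$ to satisfy its literals in $C_i$. Make a record of:

- the sequence $|S_1|,\dots,|S_b|$, whose unary encoding has length $u+b<2u+k$;
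- for each queried variable, its place in its term, its answer on the path, and its value in $z$.

For a given $u$ there are at most $2^{2u+k}(4w)^u=2^k(16w)^u$ records.

The record and $z^*$ determine $(z,S)$, without knowledge of $R$. To see this, suppose the first $i-1$ terms and sets have been found, and overwrite $S_1,\dots,S_{i-1}$ in $z^*$ by the recorded answers. The resulting assignment satisfies $C_i$ and falsifies all terms skipped between $C_{i-1}$ and $C_i$. So $C_i$ is the next satisfied term in the list, and the record identifies $S_i$. At the end, the recorded values restore $z$.

Thus at most $2^{n_0}2^k(16w)^u$ pairs $(z,S)$ with $|S|=u$ arise, over all choices of $R$. For each pair, the probability that $z$ is drawn and $S\subseteq R$ is at most $2^{-n_0}\rho^u$. The failure probability is at most $\sum_{u\ge t}2^k(16w\rho)^u\le2^{k+1-t}$. ∎

From now on, set
$$t=20\kappa,\qquad D=\kappa t,\qquad \rho=\frac1{64D},\qquad t^*=4\kappa(\kappa+1)^L+t,\qquad \tau=t^*+2D .$$

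**Lemma 3.** *Suppose each prefix token is computed from some Boolean variables by a decision tree of depth at most $D$. Apply $L+1$ successive restrictions, each $(\rho,\tau)$-bounded conditionally on the earlier ones. With probability at least $1-2^{-14\kappa}$, every prefix view and every $\mathrm{Ans}_\sigma$ then has a decision tree of depth at most $\tau$.*

*Proof.* We show by induction that, unless a failure occurs, all layer-$l$ prefix views have depth at most $D$ after $l$ restrictions. This holds for $l=0$.

Fix a position $p$ and a head in layer $l$. Form one term for each choice of a visible position $p'$ and a consistent pair of leaves, one from the layer-$(l-1)$ tree of $p$ and one from that of $p'$. The term has width at most $2D$. It determines both views, and hence the score. Sort the terms by score, breaking ties by $p'$.

Every input satisfies exactly one term for each $p'$. So the first $k$ satisfied terms determine the retrieved list and the old view of $p$. By Lemma 2, the next restriction gives this function depth less than $t$, except with probability $2^{\kappa+1-t}$. The new view then has depth at most $Ht\le D$. Over all layers, heads and positions, the failure probability is at most $\kappa^2\,2^\kappa\,2^{\kappa+1-t}\le2^{-15\kappa}$.

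After $L$ restrictions, all prefix views have depth at most $D$. In the same way, each $\mathrm{Ans}_\sigma$ is now determined by the first $k$ satisfied terms of a list of width at most $D$. Apply Lemma 2 with threshold $t^*$ to the last restriction. A union bound over all queries adds at most $2^{\kappa+1-t}\le2^{-18\kappa}$. ∎

### B.3 Proof of Theorem 1

Let $A_0$ be the node set. Obtain $A_l$ by keeping each node of $A_{l-1}$ independently with probability $\rho^d$, and put $A=A_{L+1}$. The $l$-th restriction leaves free the edges inside $A_l$.

A set $S$ of at most $\tau$ edges inside $A_{l-1}$ touches at least $|S|/d$ nodes. It therefore stays free with probability at most $\rho^{|S|}$. So each restriction is $(\rho,\tau)$-bounded, and Lemma 3 applies.

On the event of that lemma, all queries simultaneously have decision trees of depth at most $\tau$. By (Q), any $T$ appended positions can be simulated by reading at most $\kappa^2\tau T$ free bits, however their tokens are chosen. ∎

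### B.4 Proofs of Theorem 2 and Corollary 1

**The host graph.** Assume $n\ge2$, and take disjoint node sets $I,J$ of size $\nu=\lfloor n/2\rfloor$. Include each edge from $I$ to $J$ independently with probability
$$\delta=\frac1{3\tau(4n)^{1/d}} .$$
If the graph is not $(d,\tau)$-sparse, then some $v\le\tau$ nodes span at least $dv$ edges. This has probability at most
$$\sum_{v=1}^{\tau}n^v\binom{v^2}{dv}\delta^{dv}\le\sum_{v\ge1}\big(n(e\tau\delta)^d\big)^v\le\sum_{v\ge1}4^{-v}=\frac13 .$$
A binomial variable is at least the floor of its mean with probability at least $1/2$. Hence there is a $(d,\tau)$-sparse graph $\Gamma$ whose number $m$ of edges satisfies
$$m+1\ \ge\ \delta\nu^2\ \ge\ \frac{n^{2-1/d}}{108\,\tau}.\tag{3}$$

**The instances.** Use $\Gamma$, with the costs as the edge bits. Draw $A$ and the fixed costs as in Theorem 1. Give the nodes of $A\cap I$ initial state 0, and all other nodes initial state 1.

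In the *base instance*, every edge inside $A$ has cost 1. Every $j\in A\cap J$ then has new value at least 1. For an edge $e=(i,j)$ inside $A$, *instance $e$* lowers the cost of $e$ to 0, which makes the new value of $j$ equal to 0.

Run the model on all these instances with the same randomness. Let $Z$ count the edges $e$ inside $A$ for which the output on instance $e$ differs from the output on the base instance. For each $e$, both outputs are correct with probability at least $1/5$. Therefore $\mathbb E Z\ge\theta^2m/5$.

For an upper bound, fix the model's randomness. At most $2n+T\le3T$ tokens follow the prefix. On the event of Theorem 1, the output is computed by a decision tree of depth at most $3\kappa^2\tau T$. Only an edge that this tree reads on the base instance can be counted by $Z$. Off that event, $Z\le m\le n^2\le2^{2\kappa}$. Thus
$$\theta^2m/5\ \le\ 3\kappa^2\tau T+1.\tag{4}$$
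Since $\theta=\kappa^{-O(dL)}$ and $\tau=\kappa^{O(L)}$, (3) and (4) give the first bound. Taking $d=\lceil\sqrt{\log n/(L\log\kappa)}\,\rceil$ gives the second. The only property of the prefix that we used is the one assumed in Theorem 1, which proves the last claim. ∎

**States first.** Add a source, and give it initial state 0 and every other node initial state 1. These states do not depend on $A$, so they can be placed in the prefix. After the edges of $\Gamma$, list an edge from the source to each $i\in I$, with cost 0 if $i\in A$ and cost 1 otherwise. The values on $J$ after two steps are the values considered above. Only $O(n)+T$ tokens follow the prefix, so the same bound holds.

**Proof of Corollary 1.** Build $\Gamma$ on $2n$ nodes, and set the entries of $M$ outside $\Gamma$ to zero.

An OR gate is determined by its first input equal to 1, if there is one, and an AND gate by its first input equal to 0. If the inputs have trees of depth at most $t$, this is a first-satisfied-term function of width at most $t$. Apply Lemma 2 layer by layer, with the restrictions of B.3. Every gate gets a tree of depth at most $t$, except with probability $2^\kappa2^{2-t}\le2^{-14\kappa}$. A probe can then be simulated by reading $\kappa t$ free entries.

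Let $u,v$ indicate $A\cap I$ and $A\cap J$. The answer is the OR of the free entries. Compare the all-zero filling with the fillings that have a single one. For an algorithm making at most $P$ probes, the argument for (4) gives $\theta^2m/5\le\kappa tP+1$. Now apply (3). ∎

### B.5 Proof of Theorem 3

We construct a graph containing the requested path whose cache is a splice of the caches of two graphs without it. The first step is deterministic.

**Lemma 4.** *Let $X^S$, for $S\subseteq\{1,2,3\}$, be eight prefixes of equal length in which each token depends on at most one coordinate of $S$. Suppose that on each of the three squares $S\subseteq\{\xi,\xi'\}$, every final prefix view depends on at most one coordinate. Then every prefix view depends on at most one coordinate on the whole cube.*

*Proof.* Final views determine earlier ones, so the hypothesis on squares holds at every layer. We use induction on the layer, with layer 0 given.

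Let $h(S)$ be a layer-$l$ view, and put $B=\{\xi:h(\{\xi\})\ne h(\emptyset)\}$. The hypothesis implies $|B|\le1$. It also implies $h(S\cup\{\xi\})=h(S)$ for all $S\subseteq B$ and $\xi\notin B$.

Fix $S\subseteq B$ and a set $S'$ disjoint from $B$. By induction, the layer-$(l-1)$ views on $X^{S\cup S'}$ are a splice of those on $X^S$ and on $X^{S\cup\{\xi\}}$ for $\xi\in S'$. On all the latter prefixes, our position has the same old view and retrieves the same lists. Lemma 1 gives $h(S\cup S')=h(S)$, so $h$ depends only on the coordinates in $B$. ∎

**Step 1: the random graph.** Put
$$\theta'=\rho^{L+2},\qquad \lambda=8\tau/\theta'+1,\qquad r=4000\,\kappa\lambda^2 .$$
Both $\lambda$ and $r$ are integers of size $\kappa^{O(L)}$. If $m<2r^2$, the theorem follows from $T\ge1$. Otherwise let $\nu=\lfloor m/(2r^2)\rfloor$ and $m_0=\nu r^2\ge m/4$. The nodes are:

- $r^2$ *labels*;
- a set $I$ of $\nu$ nodes, each with an additional twin;
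- a set $J$ of $r^3$ nodes, split into $r^2$ blocks of size $r$, with an additional spare node for each block.

For $i\in I$, $j\in J$ and each label $a$, take bits $u_{ia}$, $v_{ja}$ and $b_{ij}$. Under the measure $\mu$ they are independent and equal 1 with probability $1/r$. Say that $i$ and $j$ *conflict* if $u_{ia}=v_{ja}=1$ for some $a$.

An assignment $z$ to the bits defines an edge list $X(z)$ with two kinds of entries.

- For each pair $(a,i)$, list $a\to i$ if $u_{ia}=1$. Otherwise list the edge from $a$ to the twin of $i$.
- For each *slot*, meaning a node $i\in I$ together with a block, find the first $j$ in the block with $b_{ij}=1$. List $i\to j$ if this $j$ exists and does not conflict with $i$. Otherwise list the edge from $i$ to the block's spare.

There are $2m_0\le m$ edges, so $N\le2\kappa m_0$. The list is sorted if the labels are numbered first, each twin directly after its node, and each spare directly after its block. By construction, if $v_{ja}=1$ then $X(z)$ has no two-edge path from $a$ to $j$.

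**Step 2: sensitivity.** Give a bit weight 1 if its value in $z$ is 1, and weight $1/r$ otherwise. For a function $F$ of $z$, add up the weights of the bits whose flip changes $F(z)$. Let $\mathrm{sens}(z)$ be the maximum of this sum over all final prefix views and all functions $\mathrm{Ans}_\sigma$. We claim that
$$\mathbb E_\mu\,\mathrm{sens}(z)^2\le\lambda^2.\tag{5}$$

Generate $z$ in stages. First leave each bit free with probability $2/r$, and set it to 0 otherwise. Next apply $L+2$ restrictions, each keeping every free bit free independently with probability $\rho$. Finally fill the remaining bits uniformly. The result has law $\mu$.

The entry of a slot is determined by the first satisfied term of a list of width 3. For each $j$ in the block in order, this list has the terms $b_{ij}\wedge u_{ia}\wedge v_{ja}$ for all $a$, followed by the term $b_{ij}$. By Lemma 2, the first of the $L+2$ restrictions gives every token depth at most $t$, except with probability $m_02^{2-t}\le2^{-18\kappa}$. Lemma 3 applies to the other $L+1$. So, except with probability $2^{-13\kappa}$, each of our functions is sensitive at $z$ to at most $\tau$ of the bits that stayed free.

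Conditionally on $z$, the bits stayed free independently. The probability is $\theta'$ for a one and $\theta'/(r-1)$ for a zero, so it is at least $\theta'$ times the weight. Suppose $\mathrm{sens}(z)\ge8\tau/\theta'$. For a function attaining the maximum, the number of sensitive free bits has mean at least $8\tau$ and variance at most its mean. By Chebyshev's inequality, it exceeds $\tau$ with probability at least $1/2$. Hence
$$\Pr[\mathrm{sens}(z)\ge8\tau/\theta']\le2\cdot2^{-13\kappa}.$$
There are $m_0+r^5+m_0r\le3m_0^3\le2^{4\kappa}$ bits, and this number bounds $\mathrm{sens}(z)$. This proves (5).

**Step 3: planting a path.** Choose $\omega=(i,j,a)$ uniformly among the $m_0r^3$ triples. Call $u_{ia}$, $v_{ja}$, $b_{ij}$ the special bits 1, 2, 3.

Let $G_\omega$ be the event that $b_{ij'}=0$ for the other $r-1$ nodes $j'$ in the block of $j$, and that no label other than $a$ makes $i$ and $j$ conflict. It is independent of the special bits, and
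$$\mu(G_\omega)=(1-1/r)^{r-1}(1-1/r^2)^{r^2-1}\ge e^{-2}>1/8 .$$
Draw the other bits from $\mu$ conditioned on $G_\omega$. For $S\subseteq\{1,2,3\}$, let $z^S$ set the special bits in $S$ to 1 and the remaining special bits to 0. For every fixed triple $\omega_0$ and assignment $z$,
$$\Pr[\omega=\omega_0,\ z^S=z]\le\frac{8\,\mu(z)}{m_0r^3\,\mu_S},\qquad \mu_S=r^{-|S|}(1-1/r)^{3-|S|}.\tag{6}$$
The left side is zero unless the special bits of $\omega_0$ have pattern $S$ in $z$.

Write $y=z^{\{1,2,3\}}$. For $|S|\le2$ put $X^S=X(z^S)$. Then $X^{\{1,2\}}=X(y)$, since in both lists the slot of $(i,j)$ points to the spare. Define $X^{\{1,2,3\}}$ from $X(y)$ by replacing that entry with $i\to j$.

The list $X^{\{1,2,3\}}$ is sorted and has exactly one two-edge path from $a$ to $j$, through $i$. So it is a valid input with request $(a,j)$.

Each token depends on at most one coordinate of $S$. The slot of $(i,j)$ depends only on coordinate 3. The entry $(a,i)$ and the other slots of $i$ depend only on coordinate 1. All remaining entries depend at most on coordinate 2.

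**Step 4: pairs rarely interact.** Call the outcome *bad* if the hypothesis of Lemma 4 on squares fails.

A function on a square that depends on both coordinates is sensitive to both at some corner, because any two edges in different directions meet. So in a bad outcome there are a final view, a pair $\{\xi,\xi'\}$ and a set $S\subseteq\{\xi,\xi'\}$ such that the view is sensitive at $z^S$ to both special bits $\xi$ and $\xi'$.

Let $\alpha,\alpha'$ be the weights of these two bits in $z^S$. The third special bit is 0, so $1/\mu_S\le2(2r\alpha)(2r\alpha')$. The bound (6) is therefore at most $64\,\alpha\alpha'\mu(z)/(m_0r)$.

Fix the view, the pair and $z$, and sum over $\omega_0$. The set $S$ is determined by $z$ and $\omega_0$. Any two special bits identify their triple, so the products $\alpha\alpha'$ sum to at most $\mathrm{sens}(z)^2$. There are $N$ final views and three pairs, so (5) gives
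$$\Pr[\text{bad}]\le\frac{3N\cdot64\,\lambda^2}{m_0r}\le\frac{384\,\kappa\lambda^2}{r}<\frac1{10}.$$

**Step 5: generation misses the path.** Suppose the outcome is not bad. By Lemma 4, at every layer the views on $X^{\{1,2,3\}}$ are a splice of those on $X^{\{1,2\}}=X(y)$ and on $X^{\{2,3\}}$. The latter list arises from $y$ by flipping $u_{ia}$ from 1 to 0. By Lemma 1, a query $\sigma$ has the same answer on $X^{\{1,2,3\}}$ and $X(y)$ unless $\mathrm{Ans}_\sigma$ is sensitive to $u_{ia}$ at $y$.

Fix the model's randomness. The *reference run* is its run on $X(y)$ with request $(a,j)$, cut off after $T$ generated tokens. It depends only on $(y,a,j)$, and by (Q) it makes at most $\kappa^2(T+2)$ queries.

If the outcome is not bad and the model is correct on $X^{\{1,2,3\}}$, then either a query of the reference run is sensitive to $u_{ia}$, or the reference run outputs $i$. The bit $u_{ia}$ has weight 1 in $y$. So for a given $(y,a,j)$, at most $\kappa^2(T+2)\,\mathrm{sens}(y)+1$ values of $i$ qualify.

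By (6), each value of $(\omega,y)$ has probability at most $8\mu(y)/m_0$. There are $r^5$ pairs $(a,j)$, and $\mathbb E_\mu\,\mathrm{sens}\le\lambda$ by (5). Averaging over the model's randomness gives
$$\frac35\ \le\ \frac1{10}+\frac{8r^5\big(\kappa^2(T+2)\lambda+1\big)}{m_0}.$$
Since $m_0\ge m/4$, $T\ge1$, and $r,\lambda=\kappa^{O(L)}$, we conclude that $T\ge m/\kappa^{O(L)}$. ∎

### B.6 Proof of Theorem 4

We build a random sparse model of depth $L$ and budget $\Lambda^{O(L)}$ that solves the same problem with $T$ tokens. Put
$$\eta=\Lambda^{-2}(12\Lambda^4)^{-L},\qquad K=\lceil(5\Lambda^2/\eta)^2\rceil .$$
Replace each softmax head by $K$ top-1 heads, and average the values they retrieve. Each new head uses the original scores plus independent standard Gumbel noise for every pair of positions. This noise is part of the random weights. Given the incoming states, the $K$ retrieved positions are independent samples from the softmax distribution.

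**Sampling error.** The average of $K$ independent vectors of norm at most $\Lambda$ has expected distance at most $\Lambda/\sqrt K$ from its mean. Changing one vector changes that distance by at most $2\Lambda/K$. By McDiarmid's inequality, the distance exceeds $\Lambda(1+4\Lambda)/\sqrt K$, which is at most $\eta$, with probability at most $e^{-8\Lambda^2}$.

The noise used by position $p$ in layer $l$ is independent of the tokens up to $p$ and of the states entering that head. So this estimate also applies during generation. There are at most $\Lambda^22^\Lambda$ head evaluations. With probability at least $0.99$, all their sampling errors are at most $\eta$.

**Propagation.** On this event, let $\varepsilon_l$ be the largest distance between the layer-$l$ states of the two models on the same token sequence. The scores differ by at most $2\Lambda\varepsilon_{l-1}$, so the softmax weights differ by at most $4\Lambda\varepsilon_{l-1}$ in $\ell_1$. The values differ by at most $\Lambda\varepsilon_{l-1}$. Each head output therefore differs by at most $5\Lambda^2\varepsilon_{l-1}+\eta$, and
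$$\varepsilon_l\le\Lambda\big(\varepsilon_{l-1}+H(5\Lambda^2\varepsilon_{l-1}+\eta)\big)\le6\Lambda^4(\varepsilon_{l-1}+\eta).$$
Since $\varepsilon_0=0$, we get $\varepsilon_L\le(12\Lambda^4)^L\eta=\Lambda^{-2}$. The output logits thus differ by at most $1/\Lambda$.

**Correctness.** For fixed noise, perturb the original model as follows. On each context, use the sparse model's logits if they are all within $1/\Lambda$ of the original ones, and keep the original ones otherwise. By robustness, the perturbed model succeeds with probability at least $2/3$. Under the same decoding randomness, its run equals the sparse model's run whenever all sampling errors in the latter are at most $\eta$.

So the sparse model, cut off after $T$ tokens, succeeds on every input with probability at least $2/3-0.01>3/5$. It has budget $\kappa=HK=\Lambda^{O(L)}$, and Theorems 2 and 3 give the stated bounds. ∎
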